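# Globally Optimal Point-wise Maximum Approach to Approximate Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The point-wise maximum approach to approximate dynamic programming tightens a lower bound on the value function by adding one function at a time. With $K$ basis functions and $N$ weighted sample states, choosing that function is a non-convex problem, for which the existing gradient ascent algorithm guarantees stationarity in the limit. We show that the convex programs used by that algorithm suffice to solve the problem globally, and we determine how many are needed. For fixed $K\ge2$ and small $\epsilon\ge0$, obtaining a fraction $1-\epsilon$ of the best possible improvement takes

$$\Theta\Big(N^{\lfloor K/2\rfloor}\,\min\{N,1/\epsilon\}^{\lceil K/2\rceil-1}\Big)$$

convex programs in the worst case, compared with order $N^K$ for enumerating the linear pieces of the objective. The upper bound needs no boundedness, scaling or general position assumption, and the lower bound applies to randomized algorithms. We also show that gradient ascent reaches an exact stationary point after $\Theta(N^{K-1})$ iterations in the worst case.

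## I. Introduction

The value function of a stochastic optimal control problem can rarely be computed when the state space is continuous. A designer must then settle for an approximate policy, and needs a lower bound on the value function to judge it. The Linear Programming (LP) approach to Approximate Dynamic Programming (ADP) supplies such bounds [2], [3]. It searches the span of finitely many basis functions for an element that satisfies the Bellman inequality and is large on average under a *state relevance weighting*. Different weightings give different bounds, and their point-wise maximum is again a bound [4].

Beuchat, Warrington and Lygeros [1] proposed choosing each new function so that it raises this point-wise maximum as much as possible on $N$ sample states. This amounts to maximizing a convex, piecewise affine function over a convex subset of $\mathbb R^K$. Their gradient ascent algorithm repeatedly solves the LP approach with the weighting restricted to a subset of the samples. Their main result [1, Theorem 3.3] is that the objective values converge and a necessary optimality condition holds in the limit. It bounds neither the number of iterations nor the distance from the optimal value.

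Gradient ascent is an instance of difference-of-convex programming, for which more is known. Polyhedral problems are solved to stationarity in finitely many steps [5], the best stationarity gap after $k$ steps is of order $1/k$ [6], and modified algorithms find directionally stationary points [7], [8]. These guarantees are local. A global maximum can be found by solving one convex program for each of the $O(N^K)$ linear pieces of the objective. Enumeration of this kind underlies convex combinatorial optimization [9] and recent algorithms for maximizing ReLU networks [10, Section 3], and it gives the best previous bound that we know for the present problem. Complexity results for dual dynamic programming, such as [11], count the functions added and do not address the best choice of a single function.

In this paper we replace stationarity by global optimality, using the same convex programs as [1]. The contributions are:

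- We prove that gradient ascent reaches an exact stationary point within $O(N^{K-1})$ iterations, and that this order is attained.
- We give algorithms that achieve a fraction $1-\epsilon$ of the globally optimal improvement. They solve $O(N^{\lfloor K/2\rfloor})$ convex programs for fixed $\epsilon>0$, and $O(N^{K-1})$ in expectation for $\epsilon=0$.
- We prove that the joint dependence on $N$ and $\epsilon$ is optimal among all algorithms that access the constraint by linear maximization.

Section II states the problem. Section III presents the algorithms and their guarantees. Section IV gives worst-case examples. The longer proofs, and the results from discrete geometry on which they rely, are in the appendices.

## II. Dynamic Programming (DP) Formulation

### A. Stochastic Optimal Control and the Bellman Inequality

Consider a system $x_{t+1}=g(x_t,u_t,\xi_t)$ with states in $\mathcal X$, inputs in $\mathcal U$, non-negative stage cost $l$ and discount factor $\gamma\in[0,1)$, under the standing assumptions of [1, Section II-A]. Let $V^*$ be its value function. Approximate value functions have the form $\alpha^\intercal\phi(x)$, where $\phi:\mathcal X\to\mathbb R^K$ collects the basis functions.

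Two finite sets $\mathcal A_{\rm obj},\mathcal A_{\rm con}\subset\mathbb R^K$ are given. The point-wise maxima of the corresponding functions are denoted $\bar V_{\rm obj}$ and $\bar V_{\rm con}$, and both are assumed to lie below $V^*$. Any $\alpha$ satisfying

$$\alpha^\intercal\phi(x)\le l(x,u)+\gamma\,\mathbb E\big[\bar V_{\rm con}(g(x,u,\xi))\big],\qquad\forall x\in\mathcal X,\ u\in\mathcal U, \tag{1}$$

gives a further lower bound on $V^*$. We write $\mathcal C$ for a non-empty convex set of such vectors, called $BI(\mathcal A_{\rm con})$ in [1].

### B. The Point-wise Maximum Problem and Assumptions

Fix samples $x_1,\dots,x_N$ with weights $w_i>0$. The choice in [1] is $w_i=1/N$. For an index $i$ and a set $S\subseteq\{1,\dots,N\}$, define the affine functions

$$y_i(\alpha)=w_i\big(\alpha^\intercal\phi(x_i)-\bar V_{\rm obj}(x_i)\big),\qquad y_S=\sum_{i\in S}y_i .$$

The *gain* from adding $\alpha$ to $\mathcal A_{\rm obj}$, and the problem we study, are

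$$G(\alpha)=\sum_{i=1}^N\max\{y_i(\alpha),0\}=\max_S\,y_S(\alpha),\qquad G^*=\max_{\alpha\in\mathcal C}G(\alpha). \tag{2}$$

The gain differs from the objective $f_{\rm pwm}$ of [1] by a constant. The maximum over $S$ is attained at $S(\alpha)=\{i:y_i(\alpha)\ge0\}$.

A *call* $\mathrm{Solve}(S)$ returns a maximizer of $y_S$ over $\mathcal C$. This is the LP approach with the state relevance weighting restricted to $S$. For $S=\emptyset$ it returns any feasible point.

**Assumption 2.1.** $K\ge2$ and $\phi_1\equiv1$.

**Assumption 2.2.** Every $y_S$ attains its maximum over $\mathcal C$.

Assumption 2.2 makes the calls well defined, and holds for example when $\mathcal C$ is compact. Section III-E compares it with its counterpart in [1].

We measure complexity by the number of calls. Constants in $O$, $\Omega$ and $\Theta$ depend only on $K$, we set $1/0=\infty$, and we write

$$p=\lfloor K/2\rfloor,\qquad q=\lceil K/2\rceil-1,\qquad\text{so that } p+q=K-1 .$$

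Solving (2) with few calls poses three difficulties:

- **(D1)** $G$ can have order $N^K$ linear pieces.
- **(D2)** The $y_i$ can be arbitrarily negative, so one wrongly included index can make $y_S$ useless as an approximation of $G$.
- **(D3)** The value $G^*$, which sets the required accuracy, is unknown.

## III. Approximate Dynamic Programming (ADP)

### A. Iteration Bound for Gradient Ascent

With the sub-gradient of [1, Eq. (10)], gradient ascent is the iteration

$$\alpha^{(k+1)}=\mathrm{Solve}\big(S(\alpha^{(k)})\big). \tag{3}$$

We call $\bar\alpha\in\mathcal C$ *stationary* if its gap $\max_{\mathcal C}y_{S(\bar\alpha)}-G(\bar\alpha)$ is zero. The optimality condition established in [1] is that this gap tends to zero along (3).

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, iteration (3) reaches a stationary point within $O(N^{K-1})$ steps from any $\alpha^{(0)}\in\mathcal C$. If $K-1$ divides $N$, there is an instance with equal weights on which it needs $(N/(K-1))^{K-1}-1$ steps.*

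*Proof.* Put $S_k=S(\alpha^{(k)})$. If $\alpha^{(0)},\dots,\alpha^{(m)}$ are not stationary, then for $1\le k\le m$,

$$\max_{\mathcal C}y_{S_{k-1}}\le G(\alpha^{(k)})<\max_{\mathcal C}y_{S_k}.$$

Hence $S_1,\dots,S_m$ are distinct. Each $\alpha^{(k)}$ with $1\le k\le m$ maximizes a non-constant affine function over $\mathcal C$, so it lies on the boundary of the closure of $\mathcal C$. Lemma A.1 gives $m=O(N^{K-1})$. The instance is constructed in Section IV-C. ∎

The point reached can have a gain of at most $2G^*/N$, for every initial condition proposed in [1]; see Section IV-B. A global guarantee therefore needs other weightings.

### B. Proposed Approach for Difficulties (D1) and (D2)

Let $\mu_i=\max\{0,\max_{\mathcal C}y_i\}$ and $M=\sum_i\mu_i$. These numbers cost $N$ calls and satisfy $M/N\le G^*\le M$. If $M=0$, every feasible point is optimal. We therefore assume $M>0$ and put $\rho=M/G^*\in[1,N]$.

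Since $\mathcal C$ is convex, $G$ takes on $\mathcal C$ every value between a known gain and $G^*$. To test a target $\tau$, it is thus enough to approximate $G$ on the surface $\{G=\tau\}$.

We call a family $\mathcal S$ of index sets a *$(\tau,\Delta)$-cover* if

$$G(\alpha)=\tau\ \text{ and }\ y_i(\alpha)\le\mu_i\ \ \forall i\quad\Longrightarrow\quad y_S(\alpha)\ge\tau-\Delta\ \text{ for some }S\in\mathcal S. \tag{4}$$

**Lemma 3.2.** *For $0<\Delta<\tau\le M$ there is a $(\tau,\Delta)$-cover of size*

$$O\big(\min\{N,M/\Delta\}^p\,(\tau/\Delta)^q\big).$$

*Proof.* See Appendix B. ∎

Checking (4) amounts to testing finitely many systems of linear inequalities that do not involve $\mathcal C$. A smallest cover can therefore be computed without any call.

Covers are related to Mnets [17], which approximate sets cut off by half-spaces from the inside, with the error measured by cardinality. Here each index is weighted by $y_i(\alpha)$, which depends on the unknown $\alpha$. The proof converts these weights into counts by replacing each hyperplane $\{y_i=0\}$ with a stack of shifted copies.

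### C. Global Algorithms for the Point-wise Maximum Objective

Algorithm 1 handles (D3) by shrinking an interval that contains $G^*$, using coarse covers while the interval is wide.

> **Algorithm 1.** Find a fraction $1-\epsilon$ of the optimal gain
>
> 1. Call $\mathrm{Solve}(\{i\})$ for all $i$. Let $\hat\alpha$ be the result with the largest gain, and set $\bar G\leftarrow M$.
> 2. While $G(\hat\alpha)<(1-\epsilon)\bar G$:
>    - Set $\Delta\leftarrow(\bar G-G(\hat\alpha))/3$ and $\tau\leftarrow\bar G-\Delta$.
>    - Call $\mathrm{Solve}(S)$ for each $S$ in a $(\tau,\Delta)$-cover of the size in Lemma 3.2. Replace $\hat\alpha$ whenever the gain improves.
>    - If $G(\hat\alpha)<\tau-\Delta$, set $\bar G\leftarrow\tau$.
> 3. Return $\hat\alpha$ and $\bar G$.

For an exact solution we use the randomized optimization technique of Chan [16]. For disjoint index sets $A$ and $I$, let

$$G_{A,I}=y_A+\sum_{i\in I}\max\{y_i,0\}.$$

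Appendix C fixes the constant $r$ and explains how to carry out the test in step 3.

> **Algorithm 2.** $\mathrm{Exact}(A,I)$: maximize $G_{A,I}$ over $\mathcal C$
>
> 1. If $|I|\le r$, call $\mathrm{Solve}(S)$ for all $A\subseteq S\subseteq A\cup I$, and return the result with the largest $G_{A,I}$.
> 2. Apply Fact (F3) of Appendix A, with parameter $r$, to the hyperplanes $\{y_i=0\}$, $i\in I$. For each simplex $\sigma$, let $I_\sigma$ index the hyperplanes that cross it. Put $A_\sigma=A\cup\{i\in I:y_i\ge0\text{ on }\sigma\}$ and $G_\sigma=G_{A_\sigma,I_\sigma}$.
> 3. Set $\tau\leftarrow-\infty$ and visit the simplices in uniformly random order. Whenever $\max_{\mathcal C}G_\sigma>\tau$, set $\hat\alpha\leftarrow\mathrm{Exact}(A_\sigma,I_\sigma)$ and $\tau\leftarrow G_\sigma(\hat\alpha)$.
> 4. Return $\hat\alpha$.

The following is our main result.

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, for every $\epsilon\in[0,1)$ a point $\hat\alpha\in\mathcal C$ with $G(\hat\alpha)\ge(1-\epsilon)G^*$ can be computed with*

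$$O\big(N^p\min\{N,1/\epsilon\}^q\big) \tag{5}$$

*calls in expectation. More precisely:*

*(a) For $K\ge3$ and $\epsilon>0$, the deterministic Algorithm 1 returns $\hat\alpha\in\mathcal C$ and $\bar G\ge G^*$ with $G(\hat\alpha)\ge(1-\epsilon)\bar G$, after $N+O(\min\{N,\rho/\epsilon\}^p\,\epsilon^{-q})$ calls.*

*(b) For $K\ge2$, $\mathrm{Exact}(\emptyset,\{1,\dots,N\})$ always returns a global maximizer of (2), and makes $O(N^{K-1})$ calls in expectation.*

*Proof.* Bound (5) follows from (a) when $K\ge3$ and $\epsilon\ge1/N$, and from (b) otherwise. Part (b) is proved in Appendix C.

For (a), we first show that $\bar G\ge G^*$ is preserved. At the start of a round, $G(\hat\alpha)=\tau-2\Delta\ge0$, so $0<\Delta<\tau\le M$. Suppose $G^*>\tau$. By convexity of $\mathcal C$ and continuity of $G$, some $\alpha\in\mathcal C$ has $G(\alpha)=\tau$. This point satisfies $y_i(\alpha)\le\mu_i$ for all $i$. By (4), some call of the round returns a point with gain at least $\tau-\Delta$. Thus $\bar G$ is lowered to $\tau$ only when $G^*\le\tau$.

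Whether or not $\bar G$ is lowered, the difference $\bar G-G(\hat\alpha)$ falls from $3\Delta$ to at most $2\Delta$. Successive values of $\Delta$ therefore have ratio at most $2/3$. In every executed round,

$$\Delta>\epsilon G^*/3,\qquad\tau\le G^*+2\Delta ,$$

so the algorithm terminates.

By Lemma 3.2, a round with $\Delta>G^*$ makes $O((M/\Delta)^p)$ calls. These counts are dominated by a geometric series with sum $O(\rho^p)$. A round with $\Delta\le G^*$ makes $O(\min\{N,\rho/\epsilon\}^p(G^*/\Delta)^q)$ calls. Since $q\ge1$, these counts sum to $O(\min\{N,\rho/\epsilon\}^p\epsilon^{-q})$. This also absorbs the first sum, because $\rho\le\min\{N,\rho/\epsilon\}$. ∎

The stationarity gap of $\hat\alpha$ is at most $G^*-G(\hat\alpha)\le\epsilon G^*$, so Theorem 3.3 contains a quantitative form of the optimality condition in [1]. Relative to enumeration, it saves a factor $N$ for exact solutions and a factor $N^{\lceil K/2\rceil}$ at any fixed accuracy. For quadratic functions of a scalar state, where $K=3$, the count falls from $O(N^3)$ to $O(N\min\{N,1/\epsilon\})$. By Theorem 3.1, an exact global maximizer costs the same order of calls as a worst-case run of gradient ascent.

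### D. A Matching Lower Bound

Consider any randomized algorithm that knows $\phi$, the samples, the weights and $\mathcal A_{\rm obj}$, and accesses $\mathcal C$ only by linear maximization. It may submit any linear objective. The solver returns some maximizer, or reports that the objective is unbounded.

**Theorem 3.4.** *Let $0\le\epsilon\le1/(4p)$, and let $N$ be a sufficiently large multiple of $2p(K-1)$. Suppose that on every instance the algorithm returns, with probability at least $2/3$, a point $\hat\alpha\in\mathcal C$ with $G(\hat\alpha)\ge(1-\epsilon)G^*$. Then on some instance its expected number of calls is*

$$\Omega\big(N^p\min\{N,1/\epsilon\}^q\big).$$

*In this instance $\mathcal C$ is exactly the solution set of (1). The weights can be taken equal if $K$ is odd or $\epsilon=0$. In all cases, some instance with equal weights requires $\Omega(N^p)$ calls.*

*Proof.* See Appendix D. ∎

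For general weights, the divisibility condition is removed by splitting one sample into several copies.

### E. Discussion and Extensions

Theorem 3.3 also gives a guarantee for families of prescribed size, which are of interest for fast policy evaluation [1, Section III-E]. For a finite $\mathcal A\subset\mathcal C$, let $G(\mathcal A)=\sum_i\max\{0,\max_{\alpha\in\mathcal A}y_i(\alpha)\}$ be its total gain over the initial $\bar V_{\rm obj}$. The proof below is the greedy argument of [20].

**Corollary 3.5.** *Keep $\mathcal C$ fixed and add $J$ functions to $\mathcal A_{\rm obj}$ one at a time, each computed by Theorem 3.3. Their total gain is at least $(1-e^{-(1-\epsilon)})\,G(\mathcal A)$ for every $\mathcal A\subset\mathcal C$ with $|\mathcal A|\le J$.*

*Proof.* Let $\Gamma_j$ be the total gain after $j$ additions. At that stage the individual gains of the members of $\mathcal A$ sum to at least $G(\mathcal A)-\Gamma_j$. Hence $\Gamma_{j+1}-\Gamma_j\ge(1-\epsilon)(G(\mathcal A)-\Gamma_j)/J$. Iterating gives $G(\mathcal A)-\Gamma_J\le e^{-(1-\epsilon)}G(\mathcal A)$. ∎

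*Attainment.* In [1], attainment is assumed for singletons $S$ and then inferred for all $S$. The inference can fail. Take affine basis functions on $[-1,1]\times[0,1]$, $\bar V_{\rm con}=0$, stage cost $1+\max\{|a|-\frac12,-\sqrt b\}$ at the state $(a,b)$, and equally weighted samples $(\pm1,0)$. This convex cost has a supporting affine function at both samples, but none at their midpoint.

We therefore state Assumption 2.2 directly. Theorem 3.3(a) nevertheless holds under the singleton assumption alone, with $G^*$ a supremum. One uses $(\tau,\Delta/2)$-covers and solves each call in step 2 to within $\Delta/2$, and the proof is unchanged.

*Computing covers.* Our bounds do not count the work spent on constructing covers. For fixed $K$, polynomially many arithmetic operations suffice if a further factor $O(\log N)$ in the cover size is accepted. Each index set constructed in Appendix B is an intersection of $O(1)$ sets of the form $\{i:y_i(v)>0\}$, so there are polynomially many candidates $S$. The hyperplanes $y_i=0$, $y_i=\mu_i$, $y_S=\tau$ and $y_S=\tau-\Delta$ then reduce (4) to a set cover problem of polynomial size, to which the greedy algorithm applies.

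## IV. Worst-Case Examples

### A. A Class of Control Problems

Let $\phi(x)=(1,x)$, and let $\mathcal X\subset\mathbb R^{K-1}$ be a closed cube with all samples in its interior. Take a single input, dynamics $x_{t+1}=x_t$, and $\mathcal A_{\rm con}=\{0\}$. For a finite set $P\supseteq\mathcal A_{\rm obj}$, use the stage cost $l_P(x)=\max_{\beta\in P}\beta^\intercal\phi(x)$. The solution set of (1) is

$$\mathcal C_P=\{\alpha:\alpha^\intercal\phi\le l_P\text{ on }\mathcal X\}.$$

Adding one constant to the first coordinate of all vectors in $P$, including those in $\mathcal A_{\rm obj}$, merely translates problem (2). We may thus arrange $l_P\ge0$, and then $\bar V_{\rm obj}$ and $\bar V_{\rm con}$ lie below $V^*=l_P/(1-\gamma)$. We suppress this translation, and any common rescaling of the weights.

We use three properties of these instances.

**(P1)** A positive multiple of $\alpha^\intercal\phi(x)$, with $x\in\mathcal X$, is maximized over $\mathcal C_P$ by any $\beta\in P$ attaining $l_P(x)$. Every other non-zero linear objective is unbounded, by separation from the closed convex cone generated by $\phi(\mathcal X)$. A call $\mathrm{Solve}(S)$ is of the first kind, with $x$ the weighted mean of the samples in $S$. In particular, Assumption 2.2 holds.

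**(P2)** If $x$ is interior and only one $\beta\in P$ attains $l_P(x)$, then $\beta$ is the unique maximizer. Indeed, $l_P=\beta^\intercal\phi$ near $x$.

**(P3)** $\max_{\mathcal C_P}G=\max_PG$. By the minimax theorem, every affine minorant of $l_P$ on $\mathcal X$ lies below a convex combination of the functions $\beta^\intercal\phi$. The claim follows because $G$ is convex and non-decreasing in the values at the samples.

### B. Poor Stationary Points

Let $K=3$, place $N$ samples of weight $1/N$ on a circle, and take $\mathcal A_{\rm obj}=\{0\}$. Choose $\beta_i$ so that $\beta_i^\intercal\phi$ equals $1$ at $x_i$ and is negative at the other samples. Let $P=\{0,(\frac12,0,0),\beta_1,\dots,\beta_N\}$.

The initial conditions of [1] are $\mathrm{Solve}(\{i\})=\beta_i$. Each is stationary with gain $1/N$, whereas $G^*\ge1/2$.

### C. Long Runs of Gradient Ascent

Let $m=N/(K-1)$ and $\mathcal A_{\rm obj}=\{0\}$. Take unit weights and samples $x_{j,i}=i\,e_j$ for $1\le j\le K-1$ and $1\le i\le m$, where $e_j$ is a coordinate vector.

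For $s\in(1,m+1)^{K-1}$, let $\alpha(s)$ be the positive multiple of $(1,-1/s_1,\dots,-1/s_{K-1})$ with gain $1$. Then $S(\alpha(s))=\{(j,i):i\le s_j\}$, which is constant on each open unit cube of the integer grid. List these cubes as $Q_0,\dots,Q_L$, with $L=m^{K-1}-1$, so that consecutive cubes share a facet. Let $S_k$ be the index set of $Q_k$. Then $y_{S_k}(\alpha(s))\le1$, with equality exactly when $s$ lies in the closure of $Q_k$.

Let $s^0$ be the centre of $Q_0$. For $k\ge1$, let $s^k$ be the centre of the facet shared by $Q_{k-1}$ and $Q_k$. The value $y_{S_k}(\alpha(s^n))$ equals $1$ for $n\in\{k,k+1\}$ and is smaller otherwise.

Put $\beta_k=(1+k\theta)\alpha(s^k)$ and $P=\{0,\beta_0,\dots,\beta_L\}$. For small $\theta>0$ and every $k<L$, the unique maximizer of $y_{S_k}$ in $P$ is $\beta_{k+1}$. This remains true after moving each $s^k$ slightly into $Q_k$, and then $S(\beta_k)=S_k$. By (P2), iteration (3) started at $\beta_0$ visits $\beta_1,\dots,\beta_L$, and none of $\beta_0,\dots,\beta_{L-1}$ is stationary. This completes the proof of Theorem 3.1.

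## V. Conclusion

For a fixed number of basis functions, the point-wise maximum problem can be solved globally by re-weighting the LP approach. We determined the worst-case number of weightings required, up to a constant factor, jointly in the sample size and the accuracy.

The exponents grow with $K$, so the algorithms are not a practical replacement for gradient ascent on large bases. Theorem 3.4 shows that avoiding this growth requires more structure than linear maximization reveals. Two questions remain open. One is the sharp dependence on $\epsilon$ when the weights are equal and $K\ge4$ is even. The other is whether the exact bound $O(N^{K-1})$ can be achieved deterministically.

## Appendix A. Facts on Hyperplane Arrangements

A hyperplane *crosses* a set if the set has points strictly on both sides of it. Simplices are closed, and in (F3) and (F4) they may be unbounded. We use the following published results for $n\ge1$ hyperplanes in $\mathbb R^K$ and a closed convex set $\mathcal L$.

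- **(F1)** The boundary $\partial\mathcal L$ meets $O(n^{K-1})$ open cells of the arrangement [12, Lemma 2.3].
- **(F2)** There are $O(n^{K-1})$ pairs $(v,Q)$ in which $Q$ is an open cell meeting $\partial\mathcal L$ and $v\notin\mathcal L$ is a vertex of $Q$ [13, Theorem 1].
- **(F3)** For $1\le r\le n$, the space $\mathbb R^K$ is covered by at most $c_Kr^K$ simplices, each crossed by at most $n/r$ hyperplanes [14].
- **(F4)** Suppose the hyperplanes are zero sets of affine functions that strictly increase in the first coordinate, and let $1\le k\le n$. The points at which at most $k$ of these functions are positive are covered by $O((n/k)^p)$ simplices, each crossed by at most $k$ hyperplanes [15, Shallow Cutting Lemma].

**Lemma A.1.** *For any index set $I$, there are $O((1+|I|)^{K-1})$ distinct sets $S(\alpha)\cap I$ with $\alpha\in\partial\mathcal L$.*

*Proof.* Choose one point of $\partial\mathcal L$ for each such set. For small $\eta>0$, these points lie in distinct open cells of the arrangement of $\{y_i=-\eta\}$, $i\in I$. Apply (F1). ∎

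## Appendix B. Existence of Small Covers

### A. A More General Statement on Convex Surfaces

Sharir and Zaban [18] obtain a decomposition like the following with an additional logarithmic factor. We avoid that factor by triangulating each face from its minimizer of $G$. Only vertices outside the sub-level set then need to be counted, which allows the use of (F2). The sampling step is the exponential decay argument of [14], [19].

**Lemma B.1.** *Let $G:\mathbb R^K\to\mathbb R$ be convex, $B$ a compact $K$-simplex, and $H$ a set of $n$ hyperplanes. Suppose that $H$ and the facet hyperplanes of $B$ are in general position, and that $G\ne\tau$ at every vertex of their arrangement. For every $m\ge1$, the set $\Sigma=\{\alpha\in B:G(\alpha)=\tau\}$ is covered by $O((1+n/m)^{K-1})$ subsets of $B$, each crossed by at most $m$ members of $H$. Each subset is an intersection of at most two simplices.*

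*Proof.* Write $\alpha\prec\alpha'$ if $(G(\alpha),\alpha)$ is lexicographically smaller than $(G(\alpha'),\alpha')$. Every non-empty compact set $F$ has a least element $a(F)$. Since $G$ is convex, each set $\{\alpha:\alpha\prec\alpha'\}$ is convex.

A subset $R\subseteq H$ subdivides $B$ into simple polytopes. Call a chain of closed faces $F_0\subset\dots\subset F_K$, with $\dim F_j=j$, *active* if

$$G(a(F_K))\le\tau<G(a(F_0)).$$

Let $\mathcal D(R)$ be the set of possibly degenerate simplices $\operatorname{conv}\{a(F_0),\dots,a(F_K)\}$ arising from active chains. Each lies in its cell $F_K$, so no member of $R$ crosses it.

**The simplices cover $\Sigma$.** Given $\alpha\in\Sigma$, put $z_K=\alpha$ and choose a cell $F_K$ containing it. Suppose that $j\ge1$, $z_j\in F_j$ and $G(z_j)\ge\tau$.

If $z_j\ne a(F_j)$, follow the ray from $a(F_j)$ through $z_j$ to its last point $z_{j-1}$ in $F_j$. This point lies in a facet $F_{j-1}$. Along the segment $G$ is convex and minimal at the start, so $G(z_{j-1})\ge\tau$. If $z_j=a(F_j)$, then $G\ge\tau$ on $F_j$, and we choose any facet $F_{j-1}$ and any point $z_{j-1}$ in it.

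In both cases $z_j\in\operatorname{conv}\{a(F_j),z_{j-1}\}$. The process ends at a vertex $z_0$, where $G(z_0)>\tau$ by hypothesis. The chain is therefore active, and its simplex contains $\alpha$.

**There are few simplices.** Choose $\tau'>\tau$ below every value exceeding $\tau$ that $G$ takes at a vertex. Let $\mathcal L=\{G\le\tau'\}$. For an active chain, the interior of $F_K$ meets $\partial\mathcal L$, and the vertex $F_0$ lies outside $\mathcal L$. Each pair $(F_0,F_K)$ belongs to $K!$ chains. Applying (F2) to $R$ together with the facet hyperplanes of $B$ gives

$$|\mathcal D(R)|=O\big((1+|R|)^{K-1}\big). \tag{6}$$

**Each simplex is determined by few hyperplanes.** We claim that for each $\sigma\in\mathcal D(R)$ there is $D\subseteq R$, with $|D|\le b:=K^2+K$, such that $\sigma\in\mathcal D(R')$ whenever $D\subseteq R'\subseteq R$.

Take a chain defining $\sigma$. Each $F_j$ is an intersection of closed half-spaces, where a hyperplane containing $F_j$ contributes both of its sides. This non-empty intersection misses the convex set $\{\alpha:\alpha\prec a(F_j)\}$. By Helly's theorem, the intersection of at most $K$ of the half-spaces already misses it.

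Let $D$ consist of the members of $R$ that bound these half-spaces for $j=1,\dots,K$, together with those passing through $F_0$. Deleting the constraints from $R\setminus R'$ enlarges each $F_j$ to a face of the subdivision by $R'$, with the same dimension and the same least element. The enlarged chain is active and defines $\sigma$, which proves the claim.

**Sampling and refinement.** Form $R$ by selecting each member of $H$ independently with probability $1/m$. Form $R'$ by keeping each member of $R$ independently with probability $1/2$. Let $n_\sigma$ be the number of members of $H$ crossing $\sigma$.

Given $R$ with $\sigma\in\mathcal D(R)$, the claim shows that $\sigma\in\mathcal D(R')$ with probability at least $2^{-b}$. Conversely, given $R'$ with $\sigma\in\mathcal D(R')$, none of the $n_\sigma$ crossing hyperplanes is in $R'$. Each then belongs to $R$ independently with probability at least $1/(2m)$, and any one of them excludes $\sigma$ from $\mathcal D(R)$. Hence

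$$2^{-b}\,\mathbb P[\sigma\in\mathcal D(R)]\le\mathbb P[\sigma\in\mathcal D(R)\cap\mathcal D(R')]\le e^{-n_\sigma/(2m)}\,\mathbb P[\sigma\in\mathcal D(R')].$$

Multiply by $2^be^{n_\sigma/(2m)}$ and sum over the finitely many possible $\sigma$. Since $|R'|$ is binomial with mean $n/(2m)$, (6) gives

$$\mathbb E\sum_{\sigma\in\mathcal D(R)}e^{n_\sigma/(2m)}\le2^b\,\mathbb E|\mathcal D(R')|=O\big((1+n/m)^{K-1}\big).$$

Fix $R$ for which the sum is at most its expectation. For each $\sigma\in\mathcal D(R)$ with $n_\sigma>m$, apply (F3) to its crossing hyperplanes with $r=n_\sigma/m$, and intersect the resulting simplices with $\sigma$. This produces $O((n_\sigma/m)^K)=O(e^{n_\sigma/(2m)})$ pieces, each crossed by at most $m$ members of $H$. Keeping the other simplices whole proves the lemma. ∎

### B. Proof of Lemma 3.2

Write $y_i^+=\max\{y_i,0\}$.

**Reduction to a bounded region.** There are finitely many families of index sets. For each family that is not a cover, choose a point at which (4) fails. Let $B$ be a simplex with all these points in its interior. Any family that satisfies (4) on $B$ is then a cover.

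**Shifted hyperplanes.** Put

$$\delta=\frac{\Delta}{2N},\qquad J_i=\min\{N+1,\lfloor\mu_i/\delta\rfloor\}.$$

For $1\le j\le J_i$, let $h_{ij}$ be a small affine perturbation of $y_i-(j-\frac12)\delta$. By Assumption 2.1 we may take it to be strictly increasing in $\alpha_1$, and to satisfy

$$y_i-j\delta<h_{ij}<y_i-(j-1)\delta\qquad\text{on }B. \tag{7}$$

The set $\{G=\tau\}$ lies in finitely many hyperplanes. Generic perturbations of the $h_{ij}$ and of $B$ therefore ensure the hypotheses of Lemma B.1 for the hyperplanes $\{h_{ij}=0\}$, and for every subset of them. Their number $n$ satisfies

$$n/N\le\min\{N+1,\,2M/\Delta\}. \tag{8}$$

**Decomposition of the level set.** Let $\Sigma=\{\alpha\in B:G(\alpha)=\tau\}$ and $k=\lceil3N\tau/\Delta\rceil$. By (7), the number of positive $h_{ij}$ at a point $\alpha\in\Sigma$ is at most

$$\sum_i\big(y_i^+(\alpha)/\delta+1\big)=\tau/\delta+N\le k.$$

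If $n>k$, (F4) covers $\Sigma$ by $O((n/k)^p)$ simplices, each crossed by at most $k$ hyperplanes. For each simplex, apply Lemma B.1 with $m=N$ to the hyperplanes crossing it, and intersect the resulting $O((k/N)^{K-1})$ pieces with that simplex. If $n\le k$, apply Lemma B.1 with $m=N$ directly to all the hyperplanes.

In both cases, because $p+q=K-1$, we obtain a cover of $\Sigma$ by

$$O\big((1+n/N)^p\,(k/N)^q\big)$$

polytopes in $B$. Each has $O(1)$ vertices and is crossed by at most $N$ hyperplanes. By (8), their number is of the order claimed.

**From pieces to index sets.** For each non-empty piece $\Pi$, let $S_\Pi=\{i:y_i>0\text{ throughout }\Pi\}$. Take $\alpha\in\Pi$ with $G(\alpha)=\tau$ and $y_i(\alpha)\le\mu_i$ for all $i$.

If $i\notin S_\Pi$, then $y_i\le0$ at some point of $\Pi$, and by (7) every $h_{ij}$ is negative there. On the other hand, $h_{ij}(\alpha)>0$ whenever $j\le y_i(\alpha)/\delta$. Since $y_i^+(\alpha)\le\mu_i$, index $i$ contributes at least $\min\{N+1,\lfloor y_i^+(\alpha)/\delta\rfloor\}$ hyperplanes crossing $\Pi$.

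The total is at most $N$, so none of these minima equals $N+1$. It follows that

$$\sum_{i\notin S_\Pi}y_i^+(\alpha)\le\delta\sum_{i\notin S_\Pi}\big(\lfloor y_i^+(\alpha)/\delta\rfloor+1\big)\le2N\delta=\Delta .$$

All terms indexed by $S_\Pi$ are positive at $\alpha$, so $y_{S_\Pi}(\alpha)\ge\tau-\Delta$. The sets $S_\Pi$ thus satisfy (4) on $B$ and form the required cover. ∎

## Appendix C. Proof of Theorem 3.3(b)

Samples with equal $\phi(x_i)$ can be merged by adding their weights. We may therefore assume that the hyperplanes $\{y_i=0\}$ are distinct.

**The test.** Let $f=G_{A,I}$. We show that $O((1+|I|)^{K-1})$ calls decide whether $\max_{\mathcal C}f>\tau$. If $\tau=-\infty$ or $\tau<\inf_{\mathbb R^K}f$, the answer is yes and no call is needed.

Suppose $\tau>\inf f$, and choose $\alpha_0\in\mathbb R^K$ with $f(\alpha_0)<\tau$. Let $\mathcal S_\tau$ consist of the sets $A\cup(S(\alpha')\cap I)$, for $\alpha'$ on the boundary of $\{f\le\tau\}$. Lemma A.1 bounds its size.

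If $f(\alpha)>\tau$, the segment from $\alpha_0$ to $\alpha$ meets that boundary at a point $\alpha'$ strictly between them. The corresponding $S\in\mathcal S_\tau$ has $y_S(\alpha_0)<\tau=y_S(\alpha')$, and hence $y_S(\alpha)>\tau$. Conversely, $y_S\le f$ for all $S\in\mathcal S_\tau$. Calling $\mathrm{Solve}(S)$ for each $S\in\mathcal S_\tau$ therefore decides the test.

If $\tau=\inf f$ is finite, a single family equals $\mathcal S_{\tau_j}$ along some sequence $\tau_j\downarrow\tau$. That family decides the test, since $f(\alpha)>\tau$ implies $f(\alpha)>\tau_j$ for some $j$.

**Correctness.** Step 1 is correct because $G_{A,I}$ is the maximum of $y_S$ over $A\subseteq S\subseteq A\cup I$. In step 2, $G_\sigma\le G_{A,I}$ everywhere, with equality on $\sigma$. Hence $G_{A,I}=\max_\sigma G_\sigma$, and by induction on $|I|$ step 3 finds a maximizer.

**Number of calls.** The $j$-th simplex visited causes a recursion only if its optimal value strictly exceeds those of its predecessors. This has probability at most $1/j$. The expected number of recursions is therefore at most $1+\ln(c_Kr^K)$. Choose the constant $r\ge2$ so that this is at most $r/2$.

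Let $E(n)$ be the worst expected number of calls when $|I|\le n$. Then $E(n)\le2^r$ for $n\le r$, and otherwise

$$E(n)\le O(n^{K-1})+\tfrac r2\,E(n/r).$$

Since $\frac r2\,r^{-(K-1)}\le\frac12$, we obtain $E(N)=O(N^{K-1})$. ∎

## Appendix D. Proof of Theorem 3.4

### A. Hiding the Maximizer

We use the instances of Section IV-A and a standard adversary argument.

**Lemma D.1.** *Fix the samples, the weights and $\mathcal A_{\rm obj}$. Let $W\subset\mathbb R^K$ be finite, with $|W|\ge2$ and*

$$G\big(\tfrac12(\beta+\beta')\big)<(1-\epsilon)\min_WG\qquad\text{for all distinct }\beta,\beta'\in W. \tag{9}$$

*Then an algorithm as in Theorem 3.4 makes at least $(|W|-2)/12$ calls in expectation on some instance.*

*Proof.* Let $P_0$ consist of $\mathcal A_{\rm obj}$ and the midpoints in (9), and let $P_\beta=P_0\cup\{\beta\}$. Say that $x\in\mathcal X$ *reveals* $\beta\in W$ if $\beta^\intercal\phi(x)>l_{P_0}(x)$. Because $P_0$ contains the midpoints, each $x$ reveals at most one element of $W$. By (P1), the solver for $P_\beta$ can give the same answer as a fixed solver for $P_0$, except when the call corresponds to a point revealing $\beta$.

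The gain vanishes on $\mathcal A_{\rm obj}$. By (9) and (P3), a successful output $\hat\alpha$ for $P_\beta$ therefore lies outside $\mathcal C_{P_0}$. Every $x$ with $\hat\alpha^\intercal\phi(x)>l_{P_0}(x)$ then reveals $\beta$, since $\hat\alpha\in\mathcal C_{P_\beta}$. Thus a given output succeeds for at most one $\beta$.

Suppose the expected number of calls is at most $E$ for every $P_\beta$. Abort the algorithm if it tries to make more than $6E$ calls. By Markov's inequality it still succeeds with probability at least $1/2$ on each $P_\beta$.

Now fix its random choices and run it on $P_0$. At most $6E$ elements of $W$ are revealed. For all other $\beta$, the run on $P_\beta$ is identical, and it succeeds for at most one of them. Averaging over $\beta$ and the random choices gives $1/2\le(6E+1)/|W|$. ∎

### B. Construction of the Hidden Points

Let

$$m=N/p,\qquad k=\min\{m/2,\lfloor1/(4p\epsilon)\rfloor\},\qquad\lambda=16pk .$$

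Then $k\ge1$ and $k=\Omega(\min\{N,1/\epsilon\})$. Index the samples by $(j,i)$, with $1\le j\le p$ and $1\le i\le m$. We first arrange that, in suitable linear coordinates,

$$y_{j,i}=h-c_j\lambda^{2i}-d_j\lambda^{-2i}. \tag{10}$$

*Odd $K=2p+1$.* Write $\alpha=(h,c_1,d_1,\dots,c_p,d_p)$. Unit weights, $\mathcal A_{\rm obj}=\{0\}$ and $x_{j,i}=-\lambda^{2i}e_{2j-1}-\lambda^{-2i}e_{2j}$ give (10), with $h$ a free variable.

*Even $K=2p$.* Here $h>0$ is a constant, chosen below. Take affinely independent points $z_1,z_1',\dots,z_p,z_p'\in\mathbb R^{K-1}$, and use the coordinates $c_j=-\alpha^\intercal\phi(z_j)$ and $d_j=-\alpha^\intercal\phi(z_j')$. Set

$$w_{j,i}=\lambda^{2i}+\lambda^{-2i},\qquad x_{j,i}=\big(\lambda^{2i}z_j+\lambda^{-2i}z_j'\big)/w_{j,i}.$$

Let $\mathcal A_{\rm obj}$ consist, for $n=1,\dots,m$, of the vector with $c_j=\frac h2\lambda^{-2n}$ and $d_j=\frac h2\lambda^{2n}$ for all $j$. Then

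$$w_{j,i}\bar V_{\rm obj}(x_{j,i})=-\tfrac h2\min_n\big(\lambda^{2(i-n)}+\lambda^{2(n-i)}\big)=-h,$$

which gives (10).

In each group $j$, now choose an interval of indices $[a_j,b_j]$ with $1\le a_j\le m/2$ and with between $1$ and $k$ elements. Let $S$ be the union of these intervals over the groups. There are $(mk/2)^p$ such sets, and each has $|S|\le pk$.

For odd $K$, keep all of them. For even $K$, keep those of the most frequent cardinality, and let $h$ be the reciprocal of that cardinality. At least $(mk/2)^p/(pk)$ sets then remain. In both cases we keep $\Omega(N^pk^q)$ sets.

For each kept $S$, define $\beta_S$ by $h=1/|S|$, $c_j=h\lambda^{-2b_j-1}$ and $d_j=h\lambda^{2a_j-1}$. Then

$$|S|\,y_{j,i}(\beta_S)=1-\lambda^{2(i-b_j)-1}-\lambda^{2(a_j-i)-1}.$$

The right-hand side lies in $[1-2/\lambda,1]$ for $(j,i)\in S$, and is at most $1-\lambda$ otherwise. Hence $G(\beta_S)\ge1-1/(8pk)$. Since $\epsilon\le1/(4pk)$,

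$$(1-\epsilon)G(\beta_S)\ge1-\frac3{8pk}.$$

Let $S\ne S'$. For an index outside $S\cap S'$, the values at $\beta_S$ and $\beta_{S'}$ sum to at most $1-(\lambda-1)/(pk)<0$. Only indices in $S\cap S'$ contribute at the midpoint, so

$$G\big(\tfrac12(\beta_S+\beta_{S'})\big)\le\frac12\left(\frac{|S\cap S'|}{|S|}+\frac{|S\cap S'|}{|S'|}\right)\le1-\frac1{2pk}.$$

Thus $W=\{\beta_S\}$ satisfies (9). Lemma D.1 gives the main bound, with equal weights when $K$ is odd.

### C. The Remaining Claims for Equal Weights

For $\epsilon=0$, use the samples of Section IV-C, and let $W$ consist of the points $\alpha(s)$ with $s$ the centre of a grid cube. All have gain $1$. For any two of them some $y_{j,i}$ has strictly opposite signs, so their midpoint has gain less than $1$. Lemma D.1 gives $\Omega(N^{K-1})$.

For the bound $\Omega(N^p)$ with $K=2p$, take unit weights, $m=N/p$, and $x_{j,i}=z_j+i(z_j'-z_j)$. The values of $\alpha^\intercal\phi$ on group $j$ can be any affine function of $i$, independently across groups. Let $\mathcal A_{\rm obj}$ realize, on all groups, the affine functions $2i^2-2(i-n)^2$ for $n=1,\dots,m$. Then $\bar V_{\rm obj}(x_{j,i})=2i^2$.

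For each $a\in\{1,\dots,m\}^p$ there is a vector $\beta_a$ with $y_{j,i}(\beta_a)=1-2(i-a_j)^2$, and its gain is $p$. At the midpoint of $\beta_a$ and $\beta_{a'}$, a group with $a_j\ne a_j'$ has

$$y_{j,i}=1-(i-a_j)^2-(i-a_j')^2\le0\qquad\text{for all }i.$$

The gain there is at most $p-1<(1-\epsilon)p$. Lemma D.1 applies with $|W|=m^p$. ∎
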